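# Minimum Complexity Density Estimation Without Independence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Barron and Cover proved that, for independent observations, the minimum complexity density estimator converges at a rate bounded by the index of resolvability. The independence assumption is removed here, with no change in the estimator or in the conditions on the codelengths. The risk is bounded by a constant times the sum of the resolvability and an index of dependence, which is the expected relative entropy between the time average of the predictive densities and the marginal density. This index does not involve the list of candidates. It is of order $1/n$ for every ergodic Markov chain with a square-integrable kernel and for Gaussian moving averages with summable coefficients, so the original rate is retained for these sources. Converse results show that the additive term is needed, that square integrability cannot be weakened to any lower power, and that uniform ergodicity alone does not ensure consistency.**

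*Index Terms*—**Minimum description length, density estimation, index of resolvability, dependent observations, Markov chains, long-range dependence, rates of convergence.**

## I. Introduction

The minimum description-length principle selects the probability law that gives the shortest two-stage code for the data. Given a countable list $\Gamma_n$ of densities with codelengths $L_n(q)$, the minimum complexity estimator $\hat p_n$ of Barron and Cover [1] minimizes

$$L_n(q)+\sum_{i=1}^n\log\frac1{q(X_i)}. \tag{1.1}$$

Its accuracy is governed by the index of resolvability

$$R_n(p)=\min_{q\in\Gamma_n}\left\{\frac{L_n(q)}n+D(p\|q)\right\}, \tag{1.2}$$

where $D$ is relative entropy. The main result of [1], Theorem 4, assumes that the $X_i$ are independent with density $p$, that the lengths are bounded away from zero, and that $\sum_q e^{-\alpha L_n(q)}$ is bounded for some $\alpha<1$. It concludes that the squared Hellinger distance and the complexity of the estimate satisfy

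$$d_H^2(p,\hat p_n)+\frac{L_n(\hat p_n)}n=O(R_n(p))\quad\text{in probability.} \tag{1.3}$$

Li and Barron (see [2]) and Zhang [3] obtained finite-sample risk bounds of this form with small constants. Further refinements are due to Grünwald and Mehta [4] and to Brinda and Klusowski [5]. Robust substitutes for the likelihood are studied by Baraud and Birgé [6].

Barron and Cover remarked that their method for rates seemed to require independence. Later work on dependent data has mostly taken one of two routes. The first is to put joint laws on the list and bound a divergence between laws of the whole sample; see Grünwald [7] and the recent path-space treatment [8]. This does not give a rate for (1.1), because the resolvability of a dependent stationary source by product densities does not tend to zero.

The second route uses mixing. Modha and Masry [9] replace $n$ in minimum complexity regression by a smaller effective sample size. Lecestre [10] bounds the loss of a robust estimator using the relative entropy between the joint law and the product of its marginals. He makes this term small by thinning the sample, which costs a logarithmic factor under geometric mixing. In these results the dependence multiplies the complexity term, and the procedure is adjusted to it.

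The contribution of this paper is a bound for the unmodified estimator in which dependence enters additively. Let $p_i$ be the conditional density of $X_i$ given the past, and define

$$\delta_n=E\,D\left(\frac1n\sum_{i=1}^np_i\,\Big\|\,p\right). \tag{1.4}$$

Under the conditions of [1] on the codelengths, Theorem 1 gives

$$E\left[d_H^2(p,\hat p_n)+\frac{L_n(\hat p_n)}n\right]\le C\,\bigl(R_n(p)+\delta_n\bigr), \tag{1.5}$$

where $C$ does not depend on the source. No mixing condition is assumed, and the candidate densities are arbitrary. For independent data $\delta_n=0$, and the theorem reduces to Zhang's bound with the same constant.

The index $\delta_n$ is $O(1/n)$ for every stationary ergodic Markov chain with a square-integrable kernel, and for the hidden Markov processes driven by such chains. Hence (1.3) holds for them as it stands. It also holds for long-range dependent Gaussian sources whose memory decays at least as fast as the resolvability. Theorems 2 and 3 show in what senses these conclusions cannot be improved.

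An additive effect of dependence is known for kernel estimators, through the work of Hall and Hart [11] and Wu and Mielniczuk [12]. The idea of centering at the average predictive density is taken from [12]. Ziemann and Tu [13] obtain a related effect for least squares, under moment equivalence conditions on the function class. For Markov chains with regular kernels, de Bernardini, Gallesco, and Popov [14] compare the unordered sample with an independent one in total variation. The difficulty particular to (1.1) is that likelihood ratios on an arbitrary list are unbounded. The new step, Lemma 1, controls them at a cost that is the same for every list.

Section II gives an example and Section III fixes notation. The index of dependence is studied in Section IV and evaluated in Section V. The theorems are stated in Section VI and proved in Section VII. Section VIII treats regression and lists of Markov laws.

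## II. An Informal Example

Suppose a source alternates between two hidden regimes, switching with probability $1/T$ at each step, where $T\ge2$. Given the regimes, the observations are independent, with an arbitrary density for each regime. We wish to estimate the marginal density $p$, which is well approximated by a candidate of length $L$.

A blocking argument regards the sample as about $n/T$ independent observations and gives an error of order $TL/n$. But only one feature of the sample is slow to settle, namely the fraction of time spent in each regime. We shall find that $\delta_n\le T/n$, so the error is of order $(L+T)/n$. When $L$ and $T$ are both large, the required sample size is proportional to their sum rather than their product. The estimator does not use the value of $T$.

Fast mixing, on the other hand, can be harmful. Let $N_i$ be independent, identically distributed nonnegative integers with $P\{N_i=0\}>0$. Form $X_i\in[0,1)$ by keeping the first $N_i$ binary digits of $X_{i-1}$ and drawing the others afresh. We call the stationary version a *digit chain*. Its marginal is uniform. It forgets its past whenever $N_i=0$, so it is uniformly ergodic.

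When several observations share many digits, a density with a narrow peak at their location pays for those digits once and is rewarded several times. Criterion (1.1) may then prefer it to the truth. For $P\{N_i\ge t\}=\rho^t$, it will be seen that (1.3) holds for all admissible lists if $\rho<1/\sqrt2$, and fails for some if $\rho>1/\sqrt2$. The index $\delta_n$ detects this change.

## III. Some Preliminaries

Logarithms are natural and lengths are in nats. Densities and integrals are taken with respect to a sigma-finite measure $\nu$.

Let $\mathcal F_0\subset\cdots\subset\mathcal F_n$ be sigma-fields such that $X_i$ is $\mathcal F_i$-measurable. They serve only in the analysis and may contain unobserved variables. Suppose that $X_i$ has a conditional density $p_i(x)$ given $\mathcal F_{i-1}$, jointly measurable in the past and in $x$. Set

$$\bar p_n=\frac1n\sum_{i=1}^np_i,\qquad p=E\,\bar p_n. \tag{3.1}$$

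Thus $p$ is the average of the marginal densities, and is the common marginal when the observations are identically distributed. On $\{p>0\}$ write $k_i=p_i/p$ and $\bar k=\bar p_n/p$. With probability one, $p(X_i)>0$ and $\int k_i\,p=1$. For a random function $h$ put

$$\|h\|_r=\left(E\int|h|^rp\right)^{1/r}.$$

The lengths $L_n(q)$ are nonnegative, with $\sum_qe^{-L_n(q)}<\infty$. The law of the sample is absolutely continuous with respect to $\nu^n$, so $\sum_qe^{-L_n(q)}\prod_iq(X_i)$ is almost surely finite. As in [1, Proposition 1], the minimum of (1.1) is therefore attained. Ties are broken by any fixed rule.

The losses are $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and the Rényi divergences

$$D_{1-\beta}(p\|q)=-\frac1\beta\log\int p^{1-\beta}q^\beta,\qquad0<\beta<1.$$

For $1/2\le\beta<1$, the inequality of the arithmetic and geometric means gives $p^{1-\beta}q^\beta\le(2-2\beta)\sqrt{pq}+(2\beta-1)q$. Consequently, for such $\beta$,

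$$\int p^{1-\beta}q^\beta\le1-(1-\beta)d_H^2(p,q),\qquad D_{1-\beta}(p\|q)\ge(1-\beta)d_H^2(p,q). \tag{3.2}$$

## IV. An Index of Dependence

*Definition:* The *index of dependence* of $X_1,\dots,X_n$, relative to the sigma-fields $\mathcal F_i$, is

$$\delta_n=E\,D(\bar p_n\|p)=E\int(\bar k\log\bar k)\,p. \tag{4.1}$$

It is taken to be infinite if the conditional densities do not exist.

The order of averaging matters. If $\mathcal F_i$ is generated by $X_1,\dots,X_i$, convexity and the chain rule give

$$\delta_n\le\frac1n\sum_{i=1}^nE\,D(p_i\|p)=\frac1nD(P_{X^n}\|P^n), \tag{4.2}$$

where $P^n$ is the product law with marginal density $p$. For a dependent stationary source the right side has a positive limit. On the left, the deviations of the $p_i$ from $p$ can cancel before the divergence is taken.

*Proposition 1:*

a) For independent observations and the sigma-fields they generate, $\delta_n=0$.

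b) If the observations are passed through a memoryless channel, the outputs have index at most $\delta_n$, relative to the sigma-fields enlarged by the outputs so far.

c) For $1<r\le2$,

$$\delta_n\le\frac{\|\bar k-1\|_r^r}{r-1}. \tag{4.3}$$

*Proof:* In a), $\bar p_n$ is not random, so it equals $p$. In b), the average predictive law and the marginal of the outputs are the images of $\bar p_n$ and $p$ under the channel, and the data-processing inequality applies.

For c), use $t\log t\le(t^r-t)/(r-1)$ together with

$$t^r\le1+r(t-1)+|t-1|^r,\qquad t\ge0.$$

The latter follows by integrating $|t^{r-1}-1|\le|t-1|^{r-1}$ from $1$ to $t$. The linear terms vanish because $\int\bar k\,p=1$. □

## V. Examples of the Index of Dependence

Here the source is stationary and indexed by all the integers. Except in Case 4, $\mathcal F_i$ is generated by $\{X_j:j\le i\}$. By Proposition 1b), each bound also holds for instantaneous functions of the source and for noisy observations of it.

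*Case 1) Ergodic sources with finite information:* $\delta_n\to0$.

Suppose the source is ergodic and the mutual information between $X_1$ and $\mathcal F_0$ is finite. This information equals $E\int\phi(k_1)p$, where $\phi(t)=t\log t-t+1$.

For $p$-almost every $x$, the sequence $k_i(x)$ is stationary and ergodic with mean one. Hence $\bar k(x)\to1$ almost surely. By convexity,

$$0\le\phi(\bar k)\le\frac1n\sum_{i=1}^n\phi(k_i).$$

The right side is an average of identically distributed integrable functions on the product space, so it is uniformly integrable. It follows that $\delta_n=E\int\phi(\bar k)p\to0$.

*Case 2) Sources with decaying predictability.*

Let $E_j$ denote conditional expectation given $\mathcal F_j$, and set $\chi_r(m)=\|E_0k_m-1\|_r$. In particular, $\chi_2^2(m)$ is the chi-square information between the past and the single observation $m$ steps ahead. For $1<r\le2$ we show that

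$$\sum_{m\ge1}\chi_r(m)<\infty\quad\text{implies}\quad\delta_n=O(n^{1-r}). \tag{5.1}$$

We also show that, if $\chi_2^2(m)\le Cm^{-\gamma}$ for all $m\ge1$, then

$$\delta_n=O(1/n)\ \text{ for }\gamma>1,\qquad\delta_n=O(n^{-\gamma})\ \text{ for }0<\gamma<1. \tag{5.2}$$

Following the projection method of Hannan [15], write

$$k_i-1=\sum_{m=1}^{M-1}\Delta_{i,m}+(E_{i-M}k_i-1),\qquad\Delta_{i,m}=E_{i-m}k_i-E_{i-m-1}k_i.$$

For fixed $m$, the $\Delta_{i,m}$ are martingale differences in $i$. The inequality of von Bahr and Esseen [16] states that martingale differences satisfy $E|\sum_i\Delta_i|^r\le2\sum_iE|\Delta_i|^r$ for $1\le r\le2$. Thus

$$\|\bar k-1\|_r\le2n^{1/r-1}\sum_{m<M}\|\Delta_{1,m}\|_r+\chi_r(M). \tag{5.3}$$

Since $\|\Delta_{1,m}\|_r\le\chi_r(m)+\chi_r(m+1)$, letting $M\to\infty$ and using (4.3) proves (5.1).

For $r=2$, orthogonality gives $\|\Delta_{1,m}\|_2^2=\chi_2^2(m)-\chi_2^2(m+1)$. By the Cauchy–Schwarz inequality, the terms with $2^j\le m<2^{j+1}$ contribute at most $2^{j/2}\chi_2(2^j)$ to the sum in (5.3). With $M=n$, that sum is $O(1)$ for $\gamma>1$ and $O(n^{(1-\gamma)/2})$ for $\gamma<1$. This proves (5.2).

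*Case 3) Ergodic Markov chains with square-integrable kernel:* $\delta_n=O(1/n)$.

Let $k(x,y)=p(y|x)/p(y)$, and suppose that

$$\iint k^2(x,y)\,p(x)p(y)<\infty. \tag{5.4}$$

No rate of mixing is assumed, and the chain may be periodic. The transition operator $K$ on $L^2(p)$ is Hilbert–Schmidt and hence compact. If $Kh=h$, then $E(h(X_1)-h(X_0))^2=0$, so $h$ is constant by ergodicity. By the Fredholm alternative, $I-K$ has a bounded inverse on the functions of mean zero. Let $C$ be its norm.

For $g$ of mean zero, put $h=(I-K)^{-1}g$. The standard decomposition

$$\sum_{i=1}^ng(X_{i-1})=\sum_{i=1}^n\bigl[h(X_i)-Kh(X_{i-1})\bigr]+h(X_0)-h(X_n)$$

has orthogonal terms in brackets. Its second moment is therefore at most $(\sqrt n+2)^2\int h^2p\le9nC^2\int g^2p$. Apply this to $g=k(\cdot,y)-1$, integrate against $p(y)$, and use (4.3) to obtain

$$\delta_n\le\frac{9C^2\chi_2^2(1)}n. \tag{5.5}$$

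This covers every stationary hidden Markov process with an irreducible finite state chain, whatever its emission densities. For the example of Section II, label the regimes $Z_i=\pm1$. The hidden chain has $k_i(z)=1+(1-2/T)Z_{i-1}z$, so (4.3) gives

$$\delta_n\le\frac1n\sum_{j=-\infty}^{\infty}(1-2/T)^{|j|}=\frac{T-1}n.$$

*Case 4) Gaussian moving averages.*

Let $X_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, where the $\varepsilon_i$ are independent standard normal variables, $\sum a_j^2=1$, and $a_0\ne0$. Let $\mathcal F_i$ be generated by $\{\varepsilon_j:j\le i\}$. Define

$$r_h=\sum_{j\ge0}|a_ja_{j+h}|,\qquad\sigma_n^2=\frac1{n^2}\sum_{i,j=1}^nr_{|i-j|}.$$

When the coefficients are nonnegative, $\sigma_n^2$ is the variance of the sample mean. We show that

$$\delta_n\le\sigma_n^2/a_0^2. \tag{5.6}$$

The density $p_i$ is normal with mean $m_i=X_i-a_0\varepsilon_i$ and variance $a_0^2$. Put $c_{ij}=Em_im_j$, so that $|c_{ij}|\le\min(1-a_0^2,\,r_{|i-j|})$. Let $H_l$ be the orthonormal Hermite polynomials. If $\xi,\xi'$ are further independent standard normal variables, then $m_i+a_0\xi$ and $m_j+a_0\xi'$ are jointly normal with unit variances and correlation $c_{ij}$. Hence

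$$E\left[\int H_lp_i\int H_lp_j\right]=E\bigl[H_l(m_i+a_0\xi)H_l(m_j+a_0\xi')\bigr]=c_{ij}^{\,l}.$$

Parseval's identity gives

$$\|\bar k-1\|_2^2=\frac1{n^2}\sum_{i,j}\frac{c_{ij}}{1-c_{ij}},$$

and (5.6) follows from (4.3).

Note that $n\sigma_n^2$ increases to $(\sum|a_j|)^2$. Summable coefficients therefore give $\delta_n=O(1/n)$. If instead $a_j$ is of order $j^{-(1+\gamma)/2}$ with $0<\gamma<1$, then $r_h=O(h^{-\gamma})$ and $\delta_n=O(n^{-\gamma})$.

*Case 5) Digit chains with $P\{N_i\ge t\}=\rho^t$, $0<\rho<1$.*

The kernel is

$$k(x,y)=(1-\rho)\sum_{t\ge0}\rho^t2^t\,\mathbf 1\{x\text{ and }y\text{ share their first }t\text{ digits}\}.$$

By the triangle inequality it belongs to $L^r$ when $\rho\,2^{1-1/r}<1$. The transition operator is $1-\rho$ times integration against $p$, plus $\rho$ times a Markov operator that preserves $p$. It therefore contracts functions of mean zero by the factor $\rho$ in $L^r$, so $\chi_r(m)\le\rho^{m-1}\chi_r(1)$.

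By (5.1), $\delta_n=O(1/n)$ when $\rho<1/\sqrt2$. When $\rho>1/\sqrt2$,

$$\delta_n=O(n^{-c})\quad\text{for every }c<\kappa,\qquad\kappa=\frac{\log(1/\rho)}{\log(2\rho)}<1. \tag{5.7}$$

## VI. The Convergence Results

*Conditions:* We use conditions (7.2) and (7.5) of [1].

*Light tails:* For some $0<\alpha<1$ and $b\ge1$,

$$\sum_{q\in\Gamma_n}e^{-\alpha L_n(q)}\le b\quad\text{for all }n. \tag{6.1}$$

*Nondegeneracy:* For some $l>0$,

$$L_n(q)\ge l\quad\text{for all }q\in\Gamma_n\text{ and all }n. \tag{6.2}$$

*Theorem 1 (Risk bounded by resolvability plus dependence):* Assume (6.1). For every $n$, every joint distribution of the observations, and all $\alpha\le\theta<\beta<1$,

$$E\left[D_{1-\beta}(p\|\hat p_n)+\Bigl(1-\frac\alpha\theta\Bigr)\frac{L_n(\hat p_n)}n\right]\le R_n(p)+\frac{\delta_n}{\beta-\theta}+\frac{\log b}{\theta n}. \tag{6.3}$$

In particular,

$$E\left[d_H^2(p,\hat p_n)+\frac{L_n(\hat p_n)}n\right]\le\frac3{1-\alpha}\left(R_n(p)+\frac{3\delta_n}{1-\alpha}+\frac{3\log b}n\right). \tag{6.4}$$

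*Corollary to Theorem 1:* Assume (6.1) and (6.2), and let the source be stationary.

a) If $\delta_n=O(R_n(p))$, then (1.3) holds, both in expectation and in probability. This is so for every such sequence of lists when $\delta_n=O(1/n)$, and in particular for every ergodic Markov chain satisfying (5.4).

b) If the source is ergodic, the information between $X_1$ and its past is finite, and $R_n(p)\to0$, then $E\,d_H^2(p,\hat p_n)\to0$.

*Remarks:* When $\delta_n=0$ and $b=1$, take $\theta=\alpha$ and let $\beta\downarrow\alpha$ in (6.3). This gives $E\,D_{1-\alpha}(p\|\hat p_n)\le R_n(p)$, which is [3, Corollary 3.1] for two-stage codes. No improvement on that bound is claimed for independent data.

For log-densities in a Sobolev ball of order $s$, the lists in [1, Section VI, Case 4], with lengths doubled, satisfy (6.1) and have $R_n(p)=O(n^{-2s/(2s+1)})$. Suppose such a density is the marginal of an instantaneous function of the long-memory process in Case 4 above. The risk is then

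$$O\bigl(n^{-2s/(2s+1)}+n^{-\gamma}\bigr).$$

The rate for independent data thus survives whenever $\gamma\ge2s/(2s+1)$.

Some condition beyond ergodicity is needed in b), since Adams and Nobel [17] showed that no density estimator is consistent for all ergodic sources. The use of conditional densities to obtain consistency goes back at least to Györfi [18].

The next result shows that the second term in (1.5) has the right order.

*Theorem 2 (Necessity of the additive term):*

a) In Case 4, suppose the coefficients are nonnegative. There are two-element lists satisfying (6.1) and (6.2), with $R_n(p)=1/n$, such that for every $n$,

$$P\{d_H^2(p,\hat p_n)\ge\sigma_n^2/5\}>0.3.$$

Here $\sigma_n^2\ge a_0^2\delta_n$. Consequently, (1.3) holds for all lists satisfying (6.1) and (6.2) if and only if $\sum a_j<\infty$.

b) For every $0<\tau\le1/2$ there are two stationary sources, each with $\delta_n\le\tau$ for all $n$, such that the following holds. For every $n$ and every estimator of the marginal density, the squared Hellinger loss is at least $\tau/20$ with probability greater than $0.3$ under one of the two sources.

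The last theorem shows that mixing rates cannot take the place of $\delta_n$.

*Theorem 3 (Failure under uniform ergodicity):*

a) In Case 5, let $\rho>1/\sqrt2$ and $\kappa<c<1$. There are $\alpha<1$ and lists satisfying (6.1) and (6.2), with $R_n(p)=1/n$, such that

$$P\{d_H^2(p,\hat p_n)\ge n^{-c}/2\}\to1.$$

b) There are a digit chain, a fixed list containing $p$, and lengths $L_0$ satisfying Kraft's inequality with the following property. For every $\lambda\ge1$, the estimator with lengths $\lambda L_0$ satisfies $d_H^2(p,\hat p_n)\ge0.04$ for all large $n$, almost surely.

*Remarks:* By (5.7), (6.4), and part a), the worst-case exponent for these digit chains, over admissible lists with $R_n(p)=O(1/n)$, is exactly $\kappa$. Their kernels lie in $L^r$ for all $r<1+\kappa$, and $\kappa\uparrow1$ as $\rho\downarrow1/\sqrt2$. Hence the power $2$ in (5.4) cannot be lowered in the corollary, even for uniformly ergodic chains.

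In part b), the ergodic theorem still gives $\|\bar k-1\|_1\to0$. The relative entropy in (4.1) therefore cannot be replaced by Hellinger distance or total variation.

## VII. Proofs

For independent data, a two-stage code cannot be shorter on average than the code based on $p$. For dependent data it can, as the digit chains show. The lemma limits the saving.

*Lemma 1:* Suppose $\delta_n<\infty$. Let $g_j$ be countably many densities, let $w_j>0$ satisfy $\sum w_j\le1$, and let $\lambda>1$. There is an integrable random variable $W$ such that, almost surely,

$$\sum_{i=1}^n\log\frac{g_j(X_i)}{p(X_i)}\le\lambda\log\frac1{w_j}+W\quad\text{for all }j, \tag{7.1}$$

and

$$EW\le\frac\lambda{\lambda-1}\,n\delta_n. \tag{7.2}$$

The proof discounts an observation when it falls where the predictive densities have already accumulated more than their share $np$. The discount depends on the source but not on $j$. It resembles the pricing of accumulated load in on-line allocation [19].

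*Proof of Lemma 1:* Put $\eta=1/(\lambda-1)$, so that $\lambda$ and $1+\eta$ are conjugate exponents. Define

$$\psi(t)=\int_0^t\min(1,z^{-\eta})\,dz.$$

Then $\psi(t)\le t$, with equality for $t\le1$. Hence $\psi^\eta\psi'\le1$, and $\psi(t)^{1+\eta}\le(1+\eta)t$.

Let $S_i(x)=n^{-1}\sum_{m\le i}k_m(x)$, so that $S_0=0$ and $S_n=\bar k$. Let $v_i(x)$ be the average of $\psi'$ over the interval $[S_{i-1}(x),S_i(x)]$, with $v_i(x)=1$ if the interval is a point. The function $v_i$ is determined by $\mathcal F_{i-1}$, and $0<v_i\le1$.

The interval has length $k_i(x)/n$. Telescoping gives the first relation below, and Jensen's inequality on each interval gives the second:

$$\frac1n\sum_{i=1}^nk_iv_i=\psi(\bar k),\qquad\frac1n\sum_{i=1}^nk_i\log\frac1{v_i}\le\eta\int_0^{\bar k}\log^+z\,dz. \tag{7.3}$$

On $\{p>0\}$ set $f_j=(g_j/p)^{1/\lambda}$, so that $\int f_j^\lambda p\le1$. Define

$$c_{ij}=E[f_j(X_i)v_i(X_i)\mid\mathcal F_{i-1}]=\int f_jv_ik_i\,p.$$

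By (7.3) and Young's inequality $f\psi\le f^\lambda/\lambda+\psi^{1+\eta}/(1+\eta)$,

$$\sum_{i=1}^n(c_{ij}-1)=n\left(\int f_j\psi(\bar k)\,p-1\right)\le\frac n{1+\eta}\int\bigl(\psi(\bar k)^{1+\eta}-1\bigr)p. \tag{7.4}$$

Denote the right side by $B$. It does not depend on $j$, and $|B|\le n$.

Next set

$$M_j=\prod_{i=1}^nf_j(X_i)v_i(X_i)e^{1-c_{ij}},\qquad M=\sum_jw_jM_j,\qquad A=\sum_{i=1}^n\log\frac1{v_i(X_i)}.$$

Since $ce^{1-c}\le1$, successive conditioning gives $EM_j\le1$, and so $EM\le1$. Also $\log M_j\le\log(1/w_j)+M-1$. Together with (7.4), this yields

$$\sum_{i=1}^n\log f_j(X_i)\le\log\frac1{w_j}+M-1+A+B.$$

This is (7.1) with $W=\lambda(M-1+A+B)$.

It remains to bound $E(A+B)$. Conditioning each term of $A$ on the past and using (7.3), we obtain

$$E(A+B)\le nE\int F(\bar k)\,p,\qquad F(t)=\eta\int_0^t\log^+z\,dz+\frac{\psi(t)^{1+\eta}-1}{1+\eta}.$$

Now $F(1)=0$, and

$$F'(t)=t^\eta\ge1+\eta\log t\qquad(0<t\le1),$$

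$$F'(t)=\eta\log t+(\psi(t)/t)^\eta\le1+\eta\log t\qquad(t\ge1).$$

Integrating from $1$ to $t$, in either direction, gives

$$F(t)\le(t-1)+\eta\,(t\log t-t+1).$$

Because $\int\bar k\,p=1$, it follows that $E(A+B)\le\eta n\delta_n$. As $A\ge0$ and $B$ is bounded, $W$ is integrable, and (7.2) holds. □

*Proof of Theorem 1:* We may suppose that $R_n(p)$ and $\delta_n$ are finite. Candidates with $\int p^{1-\beta}q^\beta=0$ almost surely have zero likelihood and are not selected. For the others, apply Lemma 1 with

$$g_q=\frac{p^{1-\beta}q^\beta}{\int p^{1-\beta}q^\beta},\qquad w_q=\frac{e^{-\alpha L_n(q)}}b,\qquad\lambda=\frac\beta\theta.$$

These normalized geometric means are the ones used for independent data in [2], [3]. Dividing (7.1) by $\beta$ and rearranging gives, simultaneously for all these $q$,

$$nD_{1-\beta}(p\|q)+\Bigl(1-\frac\alpha\theta\Bigr)L_n(q)\le\left[L_n(q)+\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)}\right]+\frac{\log b}\theta+\frac W\beta. \tag{7.5}$$

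The estimator minimizes the expression in square brackets. At $q=\hat p_n$, that expression is therefore at most its value at a density attaining (1.2). The latter has expectation $nR_n(p)$, since $p$ is the average marginal. By (7.2), $EW/\beta\le n\delta_n/(\beta-\theta)$. This proves (6.3).

For (6.4), put $\epsilon=(1-\alpha)/3$, $\theta=\alpha+\epsilon$, and $\beta=\alpha+2\epsilon$. Then $\theta\ge1/3$, $\beta\ge2/3$, and $1-\alpha/\theta\ge\epsilon$. By (3.2), $D_{1-\beta}\ge\epsilon\,d_H^2$. Divide (6.3) by $\epsilon$. □

*Proof of the Corollary:* Condition (6.2) gives $1/n\le R_n(p)/l$. Part a) follows from (6.4), Markov's inequality, and (5.5). Part b) follows from (6.4) and Case 1. □

*Proof of Theorem 2:* For $0<\mu\le1$,

$$d_H^2\bigl(N(0,1),N(\mu,1)\bigr)=2(1-e^{-\mu^2/8})\ge\mu^2/5. \tag{7.6}$$

For a), let the list consist of $N(0,1)$ and $N(\sigma_n,1)$, each with length one. The second is selected when the sample mean exceeds $\sigma_n/2$. This has probability $1-\Phi(1/2)>0.3$, where $\Phi$ is the standard normal distribution function. Since $\sigma_n\le1$, (7.6) gives the lower bound. If $\sum a_j=\infty$, then $n\sigma_n^2\to\infty$ and (1.3) fails. Otherwise (5.6) and the corollary apply.

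For b), let

$$X_i=\mu+\sqrt\tau\,Z_0+\sqrt{1-\tau}\,Z_i,\qquad\mu\in\{0,\sqrt\tau\},$$

with independent standard normal $Z_i$, and let $\mathcal F_i$ be generated by $Z_0,\dots,Z_i$. The marginal is $N(\mu,1)$, and

$$\delta_n=\tfrac12\log\frac1{1-\tau}\le\tau.$$

The sample is a randomization of $\mu+\sqrt\tau Z_0$. Every test between the two values of $\mu$ thus has average error probability at least $1-\Phi(1/2)$. Given an estimator, consider the test that chooses the nearer marginal. When it errs, the estimate is at least half the distance between the marginals away from the truth. By (7.6), the squared loss is then at least $\tau/20$. □

*Proof of Theorem 3:* Both parts use the inequality

$$d_H^2(p,q)\ge\left(\sqrt{Q(A)}-\sqrt{P(A)}\right)^2, \tag{7.7}$$

valid for every measurable set $A$.

For a), take $n$ large and set

$$t=\left\lfloor\frac{c\log n}{\log(1/\rho)}\right\rfloor,\qquad\epsilon=\rho^t,\qquad m=\lfloor n\epsilon/4\rfloor.$$

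Then $n^{-c}\le\epsilon<n^{-c}/\rho$ and $m\to\infty$. Since $2^t=\epsilon^{-1-1/\kappa}$, the ratio $2^t/m$ is of exact order $n^z$, where

$$z=2c+c/\kappa-1>2c.$$

We can therefore fix $\alpha<1$ with $z/\alpha<2(z-c)$.

For each multiset $S$ of $m$ dyadic intervals of length $2^{-t}$, define

$$q_S=1-\epsilon+\frac{\epsilon2^t}m\sum_{I\in S}\mathbf 1_I.$$

The number $J$ of multisets is $\binom{2^t+m-1}{m}\le(2e2^t/m)^m$. Hence $\log J\le(z+o(1))\,m\log n$. Let the list consist of $p=1$, with length one, and the $q_S$, each with length $1+\alpha^{-1}\log J$. Conditions (6.1) and (6.2) hold with $b=2$ and $l=1$, and $R_n(p)=1/n$.

The number of disjoint pairs $(X_{2i-1},X_{2i})$ with $N_{2i}\ge t$ is binomial with parameters $\lfloor n/2\rfloor$ and $\epsilon$. It is at least $m$ with probability tending to one. On that event, let $S$ consist of the intervals containing $m$ such pairs. Since $n\epsilon=O(m)$,

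$$\sum_{i=1}^n\log q_S(X_i)\ge2m\log\frac{\epsilon2^t}m+n\log(1-\epsilon)=\bigl(2(z-c)+o(1)\bigr)\,m\log n.$$

This exceeds $\alpha^{-1}\log J$ for large $n$, so $\hat p_n\ne p$. Every $q_S$ gives mass at least $\epsilon$ to a set of length at most $m2^{-t}=o(\epsilon)$. By (7.7), its loss is at least $\epsilon/2$ for large $n$.

For b), take $P\{N_i\ge t\}=1/\log_2(t+2)$. The list consists of $p$ and the densities

$$q_I=\tfrac12+2^{t-1}\mathbf 1_I,$$

where $I$ is any dyadic interval of length $2^{-t}$ with $t\ge2$. The lengths $L_0(p)=\log2$ and $L_0(q_I)=2t\log2$ satisfy Kraft's inequality.

Fix an integer $j>2\lambda$, put $t=n^2$, and form $\lfloor n/j\rfloor$ disjoint blocks of $j$ consecutive observations. By independence of the $N_i$, the probability that no block lies in a single dyadic interval of length $2^{-t}$ is at most

$$\exp\left\{-\lfloor n/j\rfloor\bigl(\log_2(n^2+2)\bigr)^{1-j}\right\}.$$

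This is summable in $n$. Almost surely, then, such an interval $I$ exists for all large $n$, and

$$\sum_{i=1}^n\log q_I(X_i)\ge(jn^2-n)\log2>\lambda L_0(q_I).$$

Thus $\hat p_n\ne p$ eventually. By (7.7), every $q_I$ has loss at least $(\sqrt{1/2}-1/2)^2>0.04$. □

## VIII. Remarks on Regression and Markov Models

Lemma 1 also applies when the list consists of conditional densities. Suppose we observe pairs $(U_i,Y_i)$, and that the conditional density of $Y_i$, given $U_i$ and all earlier pairs, is $p(y|U_i)$. The inputs may depend on earlier inputs and outputs. Let $p(u)$ be their average marginal density and $\delta_n$ their index of dependence.

Let $\hat p_n$ minimize $L_n(q)-\sum_i\log q(Y_i|U_i)$. Define $R_n(p)$ by (1.2), with the conditional relative entropy averaged over $p(u)$, and put

$$h_q(u)=d_H^2\bigl(p(\cdot|u),q(\cdot|u)\bigr).$$

A known martingale form of Zhang's argument, used for example in [20], controls the loss along the observed inputs. For Markov chains, Sart [21] passes from such a loss to the stationary loss by means of mixing. Lemma 1 makes this passage at an additive cost.

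*Proposition 2:* Under (6.1),

$$E\int h_{\hat p_n}(u)\,p(u)\le\frac{15}{1-\alpha}\left(R_n(p)+\frac{\log b}n\right)+5\delta_n. \tag{8.1}$$

*Proof:* Suppose the right side is finite, and put $\theta=(1+\alpha)/2$. By (3.2) and successive conditioning,

$$\frac1b\sum_qe^{-\alpha L_n(q)}\prod_{i=1}^n\left(\frac{q(Y_i|U_i)}{p(Y_i|U_i)}\right)^{\theta}e^{(1-\theta)h_q(U_i)}$$

has expectation at most one. Keep the term $q=\hat p_n$, take logarithms, and use the minimizing property as in (7.5). Since $1-\theta=\theta-\alpha=(1-\alpha)/2$,

$$E\left[\sum_{i=1}^nh_{\hat p_n}(U_i)+L_n(\hat p_n)\right]\le\frac2{1-\alpha}\bigl(nR_n(p)+\log b\bigr). \tag{8.2}$$

Next apply Lemma 1 to the inputs, with $\lambda=2$, $w_q=e^{-\alpha L_n(q)}/b$, and $g_q$ proportional to $pe^{-h_q}$. Because $0\le h_q\le2$,

$$-\log\int pe^{-h_q}\ge\int p\,(1-e^{-h_q})\ge\tfrac25\int p\,h_q.$$

Thus, simultaneously for all $q$,

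$$\frac{2n}5\int p\,h_q\le\sum_{i=1}^nh_q(U_i)+2L_n(q)+2\log b+W,\qquad EW\le2n\delta_n.$$

Set $q=\hat p_n$, take expectations, and use (8.2). □

Taking $U_i=X_{i-1}$ and $Y_i=X_i$ gives minimum complexity estimation of a Markov transition density. Under (6.1) and (6.2), for every stationary ergodic chain satisfying (5.4), the loss averaged over the stationary distribution is $O(R_n(p))$. The constant that multiplies the resolvability in (8.1) does not depend on the chain.

## IX. Conclusion

The resolvability bound for minimum complexity estimation does not require independent observations. Dependence adds one term to the risk, and that term is the same for all lists of candidates. It is negligible for Markov chains with square-integrable kernels, has the exact worst-case order for Gaussian moving averages with nonnegative coefficients, and gives the exact worst-case exponent for the geometric digit chains.

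We have not shown that $\delta_n$ is the exact cost for every source. In particular, Theorem 1 gives no information when the one-step predictive distributions are singular.
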